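# Small Sample Spaces in $\mathcal{NC}$ for Automata That Read in Different Orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karger and Koller gave an $\mathcal{NC}$ construction of a small sample space that fools a given set of finite automata. Their construction and its later refinements require all the automata to read the random variables in one common order. We remove this requirement, for inverse-polynomial *absolute* error. Given $m$ read-once branching programs with values in $[0,1]$, each of which may choose its own order adaptively, we construct in $\mathcal{NC}$ a space of $O(\epsilon^{-2}\log 2m)$ points on which every expectation is correct to within $\epsilon$. The generators previously known for this class need quasipolynomially many processors. With a space of polynomial size we can also bound the *relative* error for arbitrarily rare events: either on one side for all the programs, or on both sides, by any fixed constant, for a subfamily that shares an order. The construction rests on a new parallel algorithm that reduces the number of variables in a product of matrices.

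## 1 Introduction

The analysis of a randomized algorithm seldom uses the full independence of its random choices $X_1,\dots,X_n$. Usually it uses the expectations of a few functions $\mathcal F_1,\dots,\mathcal F_m$ of these choices. A distribution that nearly preserves these expectations is said to *fool* the functions. If we can construct such a distribution with polynomial support in $\mathcal{NC}$, we can run the algorithm on all its points at once and dispense with randomness.

For which functions is this possible? A natural class consists of those that can be evaluated with little memory while looking at each variable at most once. The expectation of such a function is easy to compute. The difficulty is to find one distribution that serves many of them, when each looks at the variables in a different order.

### History

Koller and Megiddo [KM93] built sample spaces tailored to a given list of constraints. Karger and Koller [KK94] extended their sequential algorithm to all functions with computable conditional expectations, which include the functions considered here. The main theorem of [KK94], Theorem 4.5, is a parallel construction for a smaller class: functions computed by polynomial-size automata that read $X_1,\dots,X_n$ *in that order*. It achieves inverse-polynomial relative error. Related constructions with absolute error appear in [Nis94, MRS01, Siv02, Har19], and Giliberti and Harris [GH25] have greatly reduced the number of processors. All of these recursively combine distributions on consecutive intervals of variables, and [GH25] points out that the common order is crucial.

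A common order cannot in general be arranged. For even $n$, split the complete graph on $n$ Boolean variables into $n-1$ perfect matchings. For each matching, take the OR over its edges $ij$ of $X_i\wedge X_j$. Each of these functions needs only constantly many states in its own order. In any single order, however, some matching has more than $n/4$ edges across the middle, and its automaton needs $2^{n/4}$ states.

A second line of work constructs generators that fool all orders at once, without examining the functions. Forbes and Kelley [FK18] obtain seed length $O(\log^3 n)$ for programs of polynomial size. Chen, Lyu, Tal and Wu [CLTW23] extend this to programs that choose their order adaptively. Enumerating these seeds takes quasipolynomially many processors. The recently announced equality $\mathsf L=\mathsf{BPL}$ [Ope26] concerns machines that read one stream of coins. We know of no way to deduce from it a sample space for conflicting orders, and we do not use it.

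### New results

In Sections 2 and 3 we show that no common order is needed. Our main result, Theorem 3.5, applies to any $m$ read-once branching programs with values in $[0,1]$. It constructs $O(\epsilon^{-2}\log 2m)$ points on which each expectation has absolute error at most $\epsilon$. The time is polylogarithmic, and the number of processors polynomial, in the input length and $1/\epsilon$. To our knowledge no $\mathcal{NC}$ construction was known for this class even with constant error.

This gives inverse-polynomial relative error whenever the expectation is at least inverse polynomial. Section 4 treats smaller expectations. There we obtain one-sided relative error $\epsilon$ for all the programs. Alternatively, we obtain any fixed two-sided relative error for a subfamily with a common order, while keeping absolute error $\epsilon$ for the rest. We do not obtain two-sided inverse-polynomial relative error for arbitrarily rare events, so in that respect our results do not subsume the theorem of [KK94]. Section 5 gives an application to constraint satisfaction.

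The main tool, proved in Section 6, is a dimension reduction for matrix products of superconstant length. Its analysis involves many sums that we cannot evaluate efficiently. We show that bounds on the sums we can evaluate imply bounds on all the others.

Several ingredients are borrowed. Alternately enlarging and shrinking a distribution comes from [KM93, KK94], and testing a seed one piece at a time comes from Nisan [Nis94]. Our outer loop is the polarizing walk of Chattopadhyay, Hatami, Hosseini and Lovett [CHHL19]. Expansion (1) below is a version of the decomposition in [FK18, CLTW23]. Reducing dimension in stages with increasing independence appears in [KN10, CRSW13, GKM18].

## 2 Programs as matrix products

Let $X_1,\dots,X_n$ be independent variables over a finite alphabet $\Sigma$, with given rational probabilities, and let $\vartheta$ be their joint distribution. We take $1/\epsilon$ to be an integer given in unary, so an $\mathcal{NC}$ algorithm may use a number of processors polynomial in $1/\epsilon$. We write $\log$ for $\log_2$. The norm $\|\cdot\|$ of a vector, matrix or larger array is the square root of the sum of its squared entries.

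**Definition 2.1:** *A* read-once program *is a directed acyclic graph with a start node. Each sink carries a rational value in $[0,1]$. Every other node is labeled by a variable and has one outgoing edge for each symbol of $\Sigma$. No directed path contains two nodes with the same label. The program outputs the value of the sink to which the input leads.* ∎

An automaton that reads the variables in any fixed order becomes such a program when it is unrolled in time.

For absolute error it suffices to consider fair bits. Generate each $X_i$ from $b$ bits by dividing $\{1,\dots,2^b\}$ into intervals of nearly the right lengths. This changes $\vartheta$ by at most $n|\Sigma|2^{-b}$ in total variation, which is at most $\epsilon/2$ for a polynomial value of $2^b$. Replacing each node by a decision tree on the corresponding bits keeps the program read-once. Until Theorem 3.5, we therefore assume that $\vartheta$ is uniform on $\{-1,1\}^n$.

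Regard all the programs as one graph with $w$ nodes and start nodes $s_1,\dots,s_m$. Write $u\preceq v$ if $v$ is reachable from $u$, allowing $u=v$. Write $v^+,v^-$ for the successors of $v$.

For $p\in[-1,1]^n$, let $P(p)$ be the transition matrix that moves from a node $v$ labeled $i$ to $v^\pm$ with probability $(1\pm p_i)/2$. Its rows at sinks are zero. Let $o$ be the vector of sink values, extended by zero to the other nodes, and put
$$R=(I-P(p))^{-1}=\sum_{j<w}P(p)^j,\qquad f(p)=Ro .$$
Both are computable in $\mathcal{NC}$. Since no variable is read twice, $f_u(p)$ is the expected output from node $u$ on independent bits with means $p$. In particular, $f_u$ is multilinear and takes values in $[0,1]$. The numbers we wish to preserve are the $f_{s_j}(0)$.

We next describe how $f$ changes when $p$ moves. Let $D_i$ have row $(e_{v^+}-e_{v^-})^T/2$ at each node $v$ labeled $i$, and zero rows elsewhere. For $\xi\in[-1,1]^n$ define
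$$\delta_i=1-|p_i|,\qquad (p\oplus\xi)_i=p_i+\delta_i\xi_i,\qquad A_i=\delta_iRD_i,\qquad A(\xi)=\sum_i\xi_iA_i .$$
Then $p\oplus\xi\in[-1,1]^n$ and $P(p\oplus\xi)=P(p)+\sum_i\delta_i\xi_iD_i$. Hence $f(p\oplus\xi)=f(p)+A(\xi)f(p\oplus\xi)$. Iterating gives, for every $k\ge1$,
$$f(p\oplus\xi)=f(p)+\sum_{t=1}^{k-1}A(\xi)^tf(p)+A(\xi)^kf(p\oplus\xi).\tag{1}$$

We need two properties of the matrices $A_i$. The first is combinatorial.

**Definition 2.2:** *A* system *is a list of square matrices $A_i$, whose rows and columns are indexed by a partially ordered set of* states, *such that $A_i(u,v)\ne0$ implies $u\preceq v$. It is* read-once *if $A_i(u,v)A_i(u',v')=0$ whenever $v\preceq u'$.* ∎

Our matrices form a read-once system, because $A_i(u,v)\ne0$ requires a path from $u$ to $v$ whose last edge leaves a node labeled $i$. The second property plays the role of Parseval's identity.

**Lemma 2.3:** *For every $h\in[-1,1]^w$, every node $u$ and every $t\ge1$,*
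$$\sum_{i_1,\dots,i_t}(A_{i_1}\cdots A_{i_t}h)(u)^2\le w .$$

**Proof:** Put $P=P(p)$ and $\|g\|_u^2=\sum_zR(u,z)g(z)^2$. Products of vectors below are pointwise.

Suppose that $g$ is supported on nodes with a single label, and let $y=Rg=g+Py$. If $g(z)\ne0$, then $y$ vanishes at the successors of $z$, since that label cannot recur. Thus $y^2=g^2+(Py)^2$. The formula for the variance of a two-valued variable gives
$$P(y^2)-(Py)^2=\sum_j(1-p_j^2)(D_jy)^2 .$$
Consequently $(I-P)(y^2)=g^2-\sum_j(1-p_j^2)(D_jy)^2$. Apply $R$, evaluate at $u$, and use $\delta_j^2\le1-p_j^2$ to obtain
$$(Rg)(u)^2+\sum_j\|\delta_jD_jRg\|_u^2\le\|g\|_u^2.\tag{2}$$

Each vector $\delta_jD_jRg$ is again supported on a single label. Use (2) once to remove the leftmost factor $R$ of the product, and then once for each of the sums over $i_1,\dots,i_{t-1}$. What remains is $\sum_i\|\delta_iD_ih\|_u^2\le\sum_zR(u,z)\le w$. ∎

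## 3 Constructing small distributions in $\mathcal{NC}$

Our plan is to start at $p=0$ and take small steps until $p$ is close to a vertex of the cube. For each step we need a short list of vectors $\xi$ on which the terms after $f(p)$ in (1) nearly cancel. To finish in polylogarithmic time, the steps must have inverse-polylogarithmic size. The remainder in (1) then becomes negligible only at $k$ of order $\log n/\log\log n$, and a $k$-wise independent space is too large. We use a different subroutine, whose hypothesis involves the following arrays.

**Definition 3.1:** *The* chain *of length $t\ge1$ of a system is the array*
$$C_t(u,i_1,\dots,i_t,v)=(A_{i_1}\cdots A_{i_t})(u,v).$$
*A* broken chain *of length $t+t'$, where $t,t'\ge1$, is the array*
$$C_t(u,i_1,\dots,i_t,v)\cdot[v\preceq u']\cdot C_{t'}(u',i_{t+1},\dots,i_{t+t'},v'),$$
*in which no index is summed and the bracket denotes an indicator.* ∎

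**Theorem 3.2:** *There are a constant $N_0$ and a deterministic algorithm* `ReduceDimension` *with the following property. The input is a read-once system of $n$ rational matrices on $w$ states, together with integers $k,V\ge1$ and $N\ge\max(N_0,n,w,k^k,2V)$. Suppose that every chain and broken chain of length at most $k$ has norm at most $V$. Then the algorithm returns a $d\times n$ matrix $\Gamma$ such that:*

1. *$d\le(\log N)^{100}$, and $d$ depends only on $n$ and $N$;*
2. *every column has squared norm in $[1/2,2]$;*
3. *every row $\sigma$ satisfies $\|A(\sigma)^t\|\le2V$ for $1\le t\le k$.*

*The entries of $\Gamma$ are rationals with a common denominator $N^{O(1)}$. The time is polylogarithmic, and the number of processors polynomial, in $N$ and the input length.*

We postpone the proof to Section 6. The theorem gives only an upper bound on the terms of (1), whereas we need cancellation. To get it, we apply the theorem to a sum of $M$ copies of the system. The bound grows like $\sqrt M$, so the average over the copies is small.

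**Lemma 3.3:** *Let $1/\beta\ge\max(n,w,4)$ be an integer given in unary. There is an $\mathcal{NC}$ algorithm* `Steps` *that, given a rational $p\in[-1,1]^n$, returns a multiset of vectors in $[-1,1]^n$. The multiset is symmetric under negation, and its size does not depend on $p$. A uniform element $\xi$ satisfies, for all $u$ and $i$,*
$$|E f_u(p\oplus\xi)-f_u(p)|\le\beta,\qquad E\xi_i^2\ge8\rho,$$
*where $\rho\ge(\log(1/\beta))^{-O(1)}$ does not depend on $p$.*

**Proof:** Let $M=(16w^4/\beta)^2$, and let $k$ be the least integer with $k^k\ge M$.

We build a larger system. It has states $(a,u)$ for $a\in[M]$ and each node $u$, an entry state $\hat u$ for each node, and one exit state $\top$. Within each copy $a$ the order is the old one, and different copies are incomparable. Entry states precede all non-entry states, and $\top$ follows every state.

There is a matrix $B_{a,i}$ for each copy $a$ and variable $i$. In each of the rows $\hat u$ and $(a,u)$, it has $A_i(u,v)$ in column $(a,v)$ and $(A_if(p))(u)$ in column $\top$. Its other entries are zero.

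Suppose a nonzero column of $B_{a,i}$ precedes or equals a nonzero row of $B_{a',i'}$. Then $a=a'$, and both states lie in copy $a$. It follows that the new system is read-once, and that every nonzero entry of a chain or broken chain involves just one copy.

Fix a copy. A chain has at most $2w$ possible first states and $2w$ possible last states. By Lemma 2.3, with $h=e_v$ or $h=f(p)$, each choice contributes at most $w$ to its squared norm. So one copy contributes at most $4w^3$ for a chain, and at most $16w^6$ for a broken chain. We may therefore apply Theorem 3.2 with $V=4w^3\sqrt M$ and $N=(1/\beta)^{O(1)}$.

Write each row of $\Gamma$ as $\sigma=(\sigma^1,\dots,\sigma^M)$, with $\sigma^a\in\mathbb R^n$. Return all $2dM$ vectors $\pm\sigma^a/k$. Since $k\ge2$, the column bounds put these vectors in $[-1,1]^n$. They also give $E\xi_i^2\ge1/(2dk^2)$, so we take $\rho=1/(16dk^2)$.

For $1\le t\le k$,
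$$B(\sigma)^t(\hat u,\top)=\sum_{a=1}^M\bigl(A(\sigma^a)^tf(p)\bigr)(u),$$
and this has absolute value at most $2V$. Moreover, $A(\sigma^a)^k$ is a submatrix of $B(\sigma)^k$, and $\|f(p\oplus\xi)\|\le\sqrt w$. By (1), the error is at most
$$\sum_{t=1}^{k-1}k^{-t}\frac{2V}{M}+k^{-k}\,2V\sqrt w\le\frac{4Vw}{M}=\beta .\qquad∎$$

Each step multiplies the size of our distribution by a polynomial. A standard use of pairwise independence shrinks it again.

**Lemma 3.4:** *There is an $\mathcal{NC}$ algorithm* `Thin` *that, given a list of rational vectors in $[0,1]^{m+1}$ and an integer $1/\beta$ in unary, selects $S=(m+1)/\beta^2$ of them, with repetition, so that each coordinate of the mean changes by at most $\beta$.*

**Proof:** Let the list have length $h$, and choose a prime $q\ge\max(S,2h/\beta)$ of polynomial size. For uniform $y,z\in\mathbb Z_q$, consider the positions $((y+zj)\bmod q)\bmod h$ for $0\le j<S$. They are pairwise independent, and each is within $\beta/2$ of uniform in total variation. The variances of the coordinates of the sample mean sum to at most $(m+1)/(4S)=\beta^2/4$. Hence some pair $y,z$ succeeds, and we try all pairs in parallel. ∎

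We measure the distance to a vertex by $\Psi(p)=\frac1n\sum_i\sqrt{1-|p_i|}$. To thin a multiset of points $p$, we apply Lemma 3.4 to the coordinates $f_{s_1}(p),\dots,f_{s_m}(p)$, together with a rational approximation to $\Psi(p)$ that has error at most $\beta$. The construction is as follows.

> Function `Polarize`
>
> 1. $\mathcal P\leftarrow\{0\}$.
> 2. Repeat $T=\lceil\log(1/\beta)\rceil/\rho$ times:
>    - $\mathcal P\leftarrow$ the multiset of all $p\oplus\xi$ with $p\in\mathcal P$ and $\xi\in$ `Steps`$(p)$;
>    - $\mathcal P\leftarrow$ `Thin`$(\mathcal P)$.
> 3. Return the multiset of sign vectors of the points of $\mathcal P$, with $\operatorname{sign}(0)=1$.

**Theorem 3.5:** *There is a deterministic $\mathcal{NC}$ algorithm that, given a product distribution $\vartheta$, read-once programs $\mathcal F_1,\dots,\mathcal F_m$, and $1/\epsilon$ in unary, constructs a multiset of $O(\epsilon^{-2}\log2m)$ points whose uniform distribution $\zeta$ satisfies*
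$$|E_\zeta(\mathcal F_j)-E_\vartheta(\mathcal F_j)|\le\epsilon\qquad(j=1,\dots,m).$$

**Proof:** We first obtain polynomial size. Pass to fair bits at a cost of $\epsilon/2$, and run `Polarize`. We have
$$1-|(p\oplus\xi)_i|\le\delta_i\bigl(1-\operatorname{sign}(p_i)\xi_i\bigr),$$
and $(\sqrt{1+x}+\sqrt{1-x})/2\le1-x^2/8$ for $|x|\le1$. The symmetry of the steps therefore gives $E\Psi(p\oplus\xi)\le(1-\rho)\Psi(p)$.

Thinning increases the mean of $\Psi$ by at most $3\beta$. Its final mean is thus at most $(1-\rho)^T+3\beta T\le4\beta T$. Each round changes the mean of $f_{s_j}$ by at most $2\beta$. By multilinearity, replacing $p$ by its sign vector changes $f_{s_j}$ by at most $\sum_i\delta_i\le n\Psi(p)$. The total error of `Polarize` is at most $6n\beta T$.

Since $T$ is polylogarithmic in $1/\beta$, we have $T\le\beta^{-1/2}$ once $1/\beta$ exceeds an absolute constant. Take $1/\beta$ to be the largest of that constant, $w$, and $(12n/\epsilon)^2$. The error is then at most $\epsilon/2$. Each round adds $O(\log(1/\beta))$ bits to the coordinates of a point, and all lists have polynomial length. So the algorithm is in $\mathcal{NC}$.

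To reduce the size, first construct a multiset $Z$ with error $\epsilon/2$ as above. Round the values of each $\mathcal F_j$ on $Z$ down to multiples of $\epsilon/4$. Consider $\lceil8\epsilon^{-2}\ln(8m)\rceil$ independent uniform samples from $Z$. Let $Q_j$ be the event that the sample mean of the $j$th rounded function differs from its mean on $Z$ by more than $\epsilon/4$. Hoeffding's inequality gives $\Pr(Q_j)\le1/(4m)$.

A counter of polynomial size decides $Q_j$ while reading each sample once. Apply the polynomial-size construction to these counters with error $1/(4m)$. Some point of the resulting space avoids every $Q_j$, and we find it by testing all points. That point is a list of samples with error at most $\epsilon/2+\epsilon/4+\epsilon/4=\epsilon$. ∎

## 4 Relative error

An absolute bound says little about very rare events. We can control such events from either side by editing the distribution of Theorem 3.5. Control from above is the kind used in the sensitivity analysis of [KK94, Theorem 5.2].

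**Theorem 4.1:** *On the input of Theorem 3.5, one can construct in $\mathcal{NC}$ two distributions $\zeta^+$ and $\zeta^-$ of polynomial support. Each has absolute error at most $\epsilon$ on every $\mathcal F_j$, and for all $j$,*
$$E_{\zeta^+}(\mathcal F_j)\le(1+\epsilon)E_\vartheta(\mathcal F_j),\qquad E_{\zeta^-}(\mathcal F_j)\ge(1-\epsilon)E_\vartheta(\mathcal F_j).$$

**Proof:** Each $\mathcal F_j$ is a nonnegative combination of the indicators of reaching its sinks. It suffices to prove the relative bounds for these events. Let there be $q$ of them, and compute their probabilities exactly. Call an event *rare* if its probability is below $\theta=\epsilon/(8q)$. Construct $\zeta_0$ with absolute error $\epsilon\theta/4$ on all the events and functions. Events that are not rare have relative error at most $\epsilon/4$.

The union of the rare events has $\zeta_0$-probability at most $2q\theta=\epsilon/4$. Let $\zeta^+$ be $\zeta_0$ conditioned on avoiding this union. Rare events now have probability zero. Every other event has at most $(1+\epsilon/4)/(1-\epsilon/4)\le1+\epsilon$ times its correct probability.

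For $\zeta^-$, choose a point in each rare event of positive probability by finding a path to its sink. Every path is consistent with some input, since it reads no variable twice. Give each chosen point mass $\theta$, and distribute the remaining mass, which is at least $1-\epsilon/8$, according to $\zeta_0$. Rare events now have at least their correct probability. The others have at least $(1-\epsilon/8)(1-\epsilon/4)$ times theirs.

Both distributions are within $\epsilon/4$ of $\zeta_0$ in total variation, which gives the absolute bounds. ∎

For a two-sided bound we use Theorem 4.5 of [KK94] in the following form. Given events decided by automata that all read $X_1,\dots,X_n$ in order, and a constant $a>0$, one can construct in $\mathcal{NC}$ a distribution of polynomial support that gives each event $1\pm a$ times its probability under $\vartheta$.

We use that distribution on the rare events and ours elsewhere. Events near the threshold of rarity may be distorted, so we average over several thresholds.

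**Theorem 4.2:** *Fix a constant $\alpha\in(0,1]$. Suppose that some of the programs in Theorem 3.5 are given as automata with a common reading order. One can construct in $\mathcal{NC}$ a distribution of polynomial support that has relative error at most $\alpha$ on those programs and absolute error at most $\epsilon$ on all the programs. The degree of the polynomial is $O(1/\alpha)$.*

**Proof:** We may assume that $\ell=10/\alpha$ is an integer. Put $a=1/\ell$. Consider the $q$ events that specify a final state of one of the automata, and let $\theta_s=(a\epsilon/(2q))^s$ for $0\le s\le\ell$. Let $\zeta_1$ have relative error $a$ on these events. By Theorem 3.5, let $\zeta_0$ have absolute error $a\epsilon\theta_\ell$ on these events and on all the programs.

For $1\le s\le\ell$, let $U_s$ be the union of the events of probability below $\theta_s$. Both distributions give $U_s$ mass at most $2q\theta_s=a\epsilon\theta_{s-1}$. Let $\nu_s$ be the measure equal to $\zeta_1$ on $U_s$ and to $\zeta_0$ elsewhere. For any $[0,1]$-valued function, its integrals under $\nu_s$ and $\zeta_0$ differ by at most $a\epsilon\theta_{s-1}$.

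Take one of the events $Q$, with probability $\pi$.

- If $\pi<\theta_s$, then $\nu_s(Q)=\zeta_1(Q)$, and the relative error is at most $a$.
- If $\pi\ge\theta_{s-1}$, the relative error is at most $2a$.
- The remaining case occurs for at most one $s$. There $0\le\nu_s(Q)\le\zeta_0(Q)+\zeta_1(Q)\le3\pi$.

The average of the $\nu_s$ therefore has relative error at most $2a+2/\ell=4a$ on each event. It has absolute error at most $2a\epsilon$ on every program, and total mass $1\pm a\epsilon$. After normalization, the two errors are at most $5a/(1-a)\le\alpha$ and $3a\epsilon/(1-a)\le\epsilon$. ∎

## 5 Algorithmic applications

The method of conditional probabilities finds a point that does as well as a random one, but it fixes the variables one at a time. For a sum of read-once programs, we can instead apply Theorem 3.5 with error $\epsilon/m$ and keep the best point.

**Corollary 5.1:** *On the input of Theorem 3.5, one can find in $\mathcal{NC}$ a point $x$ with*
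$$\sum_j\mathcal F_j(x)\ge\sum_jE_\vartheta(\mathcal F_j)-\epsilon .$$

As an example, consider constraints given by formulas of arbitrary depth over AND, OR and NOT. Suppose that no variable occurs twice in one formula, although different formulas may share variables freely.

Push the negations to the leaves. Evaluate each formula from left to right, skipping the rest of a subformula once its value is known. The next leaf to be read, or the final answer, depends only on the current leaf and its value, and can be found by pointer jumping in the tree. Thus each formula is a read-once program with one node per leaf and two sinks. The example in the introduction shows that these programs need not have small equivalents in any common order. Taking $\epsilon=1/2$ gives the following result.

**Theorem 5.2:** *Given read-once formulas over AND, OR and NOT, let $\mu$ be the expected number satisfied by a uniform assignment. An assignment satisfying at least $\lfloor\mu\rfloor$ of them can be found in $\mathcal{NC}$.*

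## 6 Dimension reduction for matrix products

We now prove Theorem 3.2. This section uses nothing about programs. Fix $k$ and $N$ as in the theorem, and put $L=\log N$. Note that $k\le L$ and $2^k\le N$.

We repeatedly replace a system of $d$ matrices by about $d^{3/4}$ linear combinations $A'_b=\sum_iG(b,i)A_i$. If $G^TG$ were the identity, the norms of all chains would be unchanged. In fact there are error terms, and they involve sums in which two variable indices coincide. Such sums vanish in the original read-once system, but not in later ones. We must therefore keep track of them.

To *trace* two indices of an array is to set them equal and sum over their common value. Given several arrays, a *contraction* multiplies them and traces disjoint pairs of indices, where the two indices of each pair belong to different arrays. Repeated use of $\|YZ\|\le\|Y\|\|Z\|$ shows that **the norm of a contraction is at most the product of the norms**. Fixing an index, restricting to a diagonal, or zeroing entries cannot increase a norm.

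**Definition 6.1:** *The* legs *of a chain or broken chain are its indices $i_1,i_2,\dots$. A* diagram *is obtained from a chain or broken chain of length at most $k$ by tracing some disjoint pairs of legs. Put*
$$\psi_d(s)=\max(d^{-s/32},N^{-9}).$$
*A system is* $(U,d)$-bounded *if, for every $s\ge0$, each diagram with $s$ pairs has norm at most $U\psi_d(s)$.* ∎

For $2\le d\le N$, define
$$\lambda=\lceil L/\log d\rceil,\qquad c_0=288\lambda,\qquad c=110c_0 .$$
Then $N\le d^\lambda\le N^2$, and $\psi_d(s)=N^{-9}$ for $s\ge c_0$. We can afford to enumerate the values on $c$ pairs. The first lemma shows that diagrams with more pairs need not be examined.

**Lemma 6.2:** *Let $1\le U\le N$. If the bound of Definition 6.1 holds for all diagrams with at most $c$ pairs, then the system is $(U,d)$-bounded.*

**Proof:** We use induction on the number of legs. Take a diagram with $s>c$ pairs. Divide its legs into nine intervals, each containing at most $\lceil2s/9\rceil\le s/4$ paired legs. Divide once more at the break, if necessary. There are at most ten intervals, and so at most 55 groups consisting of one or two intervals.

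Some group contains both legs of at least $s/55$ pairs. At most $s/2$ pairs touch this group. Hence a second group, disjoint from the first, contains at least $s/110\ge c_0$ pairs. Make every remaining interval a group by itself.

Each group defines a diagram with fewer legs, in which the pairs inside the group are traced. A single interval gives a chain, as do two adjacent intervals that are not separated by the break. Any other two intervals give a broken chain.

Contract these diagrams along the states at the cuts and along the pairs that join different groups. The result agrees with the original diagram wherever the original break condition, if any, holds. Indeed, in each nonzero term the states increase in $\preceq$ from left to right, so all the new break conditions hold automatically. Elsewhere the original diagram is zero.

By induction, the original norm is at most $U^{10}(N^{-9})^2\le UN^{-9}$. ∎

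We next estimate the error terms. Let $d^{3/4}\le d'\le d$. Let $G$ be a $d'\times d$ matrix with entries $g_{bi}/\sqrt{d'}$, where the $g_{bi}$ are unbiased random signs, and put $H=G^TG-I$. Every entry of $H$ has absolute value at most 1.

Suppose that an array $S$ has $2r$ *marked* indices ranging over $[d]$, grouped into $r$ *couples*, and possibly other indices. Let $S[H]$ be the contraction of $S$ with one copy of $H$ on each couple. Let $\|S\|_*$ be the largest norm obtainable from $S$ by tracing a possibly empty set of disjoint pairs of marked indices. These pairs need not be couples.

**Lemma 6.3:** *Suppose that $1\le r\le\ell$, that $64\ell^2\le d^{1/32}$, and that the signs are $8\ell$-wise independent. Then for every fixed $S$,*
$$\Pr\bigl[\,\|S[H]\|>d^{-r/16}\|S\|_*\,\bigr]\le d^{-\ell/16}.$$

**Proof:** Assume first that the signs are fully independent. The quantity $\|S[H]\|^2$ involves two copies of $S$, contracted along their unmarked indices, and $2r$ factors of the form
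$$H(i,j)=\frac1{d'}\sum_b\bigl(g_{bi}g_{bj}-[i=j]\bigr).$$

By the moment–cumulant formula, the expectation of a product of signs is a sum over the partitions of its positions. A block of size $h$ contributes the $h$th cumulant $\kappa_h$ of a fair sign if all its positions have the same subscript $(b,i)$. Otherwise it contributes zero. Odd cumulants vanish, and $\kappa_2=1$. By inclusion–exclusion, the terms $-[i=j]$ cancel exactly those partitions of the $4r$ positions in which some couple is a block.

Fix one of the remaining partitions into even blocks. Its blocks join the $2r$ couples into connected components, each containing at least two couples. The index $b$ is constant on a component. Summing over the indices $b$, with the normalization, thus gives a factor of at most $(d')^{-r}$.

Now sum over the marked indices. Tracing the blocks of size two that lie within a copy of $S$ leaves two arrays of norm at most $\|S\|_*$. A larger block within one copy increases the norm by a factor of at most $\sqrt d$, by Cauchy–Schwarz. There are at most $r$ such blocks in all. A block meeting both copies restricts each copy to a diagonal and then contracts them, at no cost. Apart from its cumulants, the partition therefore contributes at most
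$$(d')^{-r}d^{r/2}\|S\|_*^2\le d^{-r/4}\|S\|_*^2$$
in absolute value.

The cumulant generating function of a sign has derivative $\tanh$. The Taylor coefficients of $\tanh$ have absolute value at most 1, by induction from $\tanh'=1-\tanh^2$. Hence $|\kappa_h|\le(h-1)!$. The sum over all partitions of $\prod_B(|B|-1)!$ counts the permutations of $4r$ objects. So
$$\bigl(E\|S[H]\|^2\bigr)^{1/2}\le\sqrt{(4r)!}\;d^{-r/8}\|S\|_*\le(16r^2)^rd^{-r/8}\|S\|_* .$$

The hypercontractive inequality [OD14, Theorem 9.21] states that a polynomial $Y$ of degree at most $2r$ in independent fair signs satisfies $(EY^{2q})^{1/(2q)}\le(2q-1)^r(EY^2)^{1/2}$. Apply it to each entry of $S[H]$, and apply the triangle inequality in $L^q$ to the sum of their squares. With $q=\lceil\ell/r\rceil$ we have $\ell\le qr\le2\ell$, and
$$\bigl(E\|S[H]\|^{2q}\bigr)^{1/(2q)}\le(32qr^2)^rd^{-r/8}\|S\|_*\le d^{-3r/32}\|S\|_* .$$

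The polynomial $\|S[H]\|^{2q}$ has degree at most $4rq\le8\ell$. Its expectation is therefore the same for $8\ell$-wise independent signs. Markov's inequality bounds the required probability by $d^{-rq/16}\le d^{-\ell/16}$. ∎

We can now carry out one stage. The independence needed is $O(\log N/\log d)$, which keeps the number of candidates for $G$ polynomial in $N$.

**Lemma 6.4:** *Let $N_0$ be sufficiently large and $L^{100}<d\le N$. Let $d'$ be the least power of 4 with $d'\ge d^{3/4}$. Suppose we are given a $(U,d)$-bounded system of $d$ rational matrices on $w\le N$ states, where $U\ge1$ is rational and $U'=(1+1/L)U\le N$. Suppose we are also given at most $N$ vectors in $\mathbb Q^d$. Within the resource bounds of Theorem 3.2, we can find a $d'\times d$ matrix $G$ with entries $\pm1/\sqrt{d'}$ such that:*

1. *the system $A'_b=\sum_iG(b,i)A_i$ is $(U',d')$-bounded;*
2. *$\|Gy\|^2\in(1\pm1/L)\|y\|^2$ for each given vector $y$.*

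**Proof:** Write $\psi=\psi_d$ and $r_0=16(4c+28\lambda)$. Since $\psi_d\le\psi_{d'}$, Lemma 6.2 reduces the first conclusion to the inequalities
$$\|\Delta(A')\|\le U'\psi(s)\quad\text{for each diagram }\Delta\text{ with }s\le c\text{ pairs}.\tag{3}$$
We first derive both conclusions from the estimate
$$\|S[H]\|\le d^{-r/16}\|S\|_*\tag{4}$$
for certain arrays $S$ that do not depend on $G$ and have $1\le r\le2r_0+2c$ couples. We then count these arrays and choose $G$.

*The vectors.* For $S=y\otimes y$ we have $r=1$, $\|S\|_*=\|y\|^2$, and $S[H]=\|Gy\|^2-\|y\|^2$. So (4) gives the second conclusion.

*The expansion.* Let $\Delta$ have $t$ legs and $s\le c$ pairs. Expand $\|\Delta(A')\|^2$ in the old matrices. We obtain two copies of the underlying chain or broken chain, with corresponding state indices traced. Their legs are joined by $t$ *links*, each carrying the matrix $G^TG=I+H$. There are $s$ links within each copy. The other $t-2s$ links, which we call *rungs*, join corresponding legs of the two copies. Thus
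$$\|\Delta(A')\|^2=\sum_JZ_J,$$
where $J$ ranges over the sets of links, and $Z_J$ has $H$ on the links in $J$ and $I$ on the others.

*Sets with at most $2r_0$ rungs.* Write $Z_J=S[H]$, where the $r=|J|\le2r_0+2c$ couples are the links of $J$. Suppose that $j_1$ and $j_2$ of them lie within the first and second copies. Tracing any pairs of marked indices of $S$ yields a contraction of two diagrams of the old system. These have at least $s-j_1$ and $s-j_2$ pairs. Hence
$$\|S\|_*\le U^2\psi(s-j_1)\psi(s-j_2)\le d^{r/32}U^2\psi(s)^2 .$$
By (4), $|Z_J|\le d^{-r/32}U^2\psi(s)^2$. This also holds for $J=\emptyset$, by hypothesis. Since $d^{1/32}>L^3$ and $k\le L$, these sets contribute at most
$$(1+d^{-1/32})^kU^2\psi(s)^2\le(1+1/L)U^2\psi(s)^2.\tag{5}$$

*Sets with more than $2r_0$ rungs.* Here limited independence does not apply directly, so we cut the expression into shorter pieces. Define the $w^2\times w^2$ matrices
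$$\Phi=\sum_iA_i\otimes A_i,\qquad\Theta=\sum_{i,j}H(i,j)\,A_i\otimes A_j .$$
A *word* is a nonempty product of at most $k$ factors, each equal to $\Phi$, $\Theta$, or some $A_i\otimes A_j$, with at most $2c$ factors of the last kind.

A word with $r$ factors $\Theta$ has the form $S[H]$ with $r$ couples. Tracing any marked pairs of this $S$ gives a contraction of two diagrams with some indices fixed. So $\|S\|_*\le U^2$. By (4), a word with $r\le r_0$ has norm at most $d^{-r/16}U^2$. The case $r=0$ needs no assumption.

Put $\tau=d^{-r_0/16}\le d^{-4c}N^{-28}$, so that $\tau U^2\le1$. A word with $r>r_0$ splits into one or more words with exactly $r_0$ factors $\Theta$, followed by one word with at most $r_0$. Its norm is therefore at most $\tau U^4$. In particular, every word has norm at most $U^2$.

Now fix the values of the $4s$ paired legs in $Z_J$. There are at most $d^{4c}$ choices. For each, the links within the copies contribute a coefficient of absolute value at most 1. The rest of the expression is $e^TWe$ for a chain, and $e^TWKW'e$ for a broken chain, where $W,W'$ are words and
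$$e=\sum_ue_u\otimes e_u,\qquad K=\sum_{v\preceq u'}(e_v\otimes e_v)(e_{u'}\otimes e_{u'})^T .$$
We have $\|e\|^2=w$ and $\|K\|\le w$, and one of the words has more than $r_0$ factors $\Theta$. Therefore
$$|Z_J|\le d^{4c}w^2\tau U^6\le N^{-20}.$$
There are at most $2^k\le N$ sets $J$, so these terms total at most $N^{-19}\le U^2\psi(s)^2/L$. Together with (5), this proves (3).

*Choosing $G$.* There are at most $k^2k^k$ shapes of diagram, at most $2^k$ sets $J$ for each, at most $k3^kd^{4c}$ words, and at most $N$ vectors. As $c=O(\lambda)$ and $d^\lambda\le N^2$, we have used (4) for at most $N^{C_1}$ arrays, where $C_1$ is an absolute constant.

Let $\ell=C_2\lambda$, where the integer constant $C_2>16C_1$ is large enough that $\ell\ge2r_0+2c$. For large $N_0$ we have $64\ell^2\le L^3<d^{1/32}$. By Lemma 6.3, $8\ell$-wise independent signs violate one of our estimates with probability at most $N^{C_1}d^{-\ell/16}<1$.

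To generate the signs, take a field of characteristic two with between $d^2$ and $2d^2$ elements. Evaluate a uniform polynomial of degree less than $8\ell$ at $dd'$ distinct points, and keep one bit of each value. This gives at most $(2d^2)^{8\ell}=N^{O(1)}$ candidates. At least one of them satisfies (3) and the second conclusion.

We test these conditions for all candidates in parallel. To compute $\|\Delta(A')\|^2$, enumerate the at most $d^{2c}=N^{O(1)}$ values on the pairs of its two copies. Each summand is an expression $e^TWe$ or $e^TWKW'e$ in the new matrices, with no factor $\Theta$. It can be evaluated exactly by iterated matrix multiplication. Comparison (3) becomes a comparison of rationals when both sides are raised to the 32nd power. We return the first candidate that passes. ∎

**Proof of Theorem 3.2:** In a read-once system, every diagram with a pair is zero. A nonzero term would contain factors $A_i(u,v)$ and $A_i(u',v')$ with $v\preceq u'$. When the two factors lie on different sides of a break, this follows from the break condition and transitivity. The input system is therefore $(V,n)$-bounded.

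Start with $\Gamma=I$, $d=n$ and $U=V$. While $d>L^{100}$, apply Lemma 6.4 to the current system and the columns of $\Gamma$. Pass to the new system, and replace $\Gamma,d,U$ by $G\Gamma,d',U'$.

For large $N_0$ we have $d'<4d^{3/4}\le d^{4/5}$, so the number of stages is $O(\log L)$ and at most $L/2$. Since
$$(1+1/L)^{L/2}\le2,\qquad(1-1/L)^{L/2}\ge1/2,$$
we always have $U'\le2V\le N$, and the squared column norms stay in $[1/2,2]$.

The final matrices are the $A(\sigma)$ for the rows $\sigma$ of $\Gamma$. Each power $A(\sigma)^t$ with $t\le k$ is obtained by fixing the legs of a chain in the final system. Its norm is thus at most $2V$.

Finally, the product of the integers $\sqrt{d'}$ over all stages is a common denominator for $\Gamma$. It is $N^{O(1)}$, because $\log d$ decreases geometrically. Every intermediate matrix is a combination of the input matrices with coefficients from the current $\Gamma$, so all numbers have polynomial length. ∎

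## 7 Conclusion

For inverse-polynomial absolute error, the parallel construction of small sample spaces needs neither a common reading order nor a fixed one. It is enough that each test reads each variable at most once.

The main question left open is whether arbitrarily rare events in different orders can be given small relative error on both sides in $\mathcal{NC}$. A second concerns efficiency. Our processor bound is a polynomial of very large degree, which we have not tried to optimize, and it would be useful to approach the bounds of [GH25]. Finally, Lemma 6.2 uses little more than the fact that a chain can be cut into a few balanced pieces. Trees have the same property, which suggests trying the method on tests defined by context-free grammars.
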